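# Angle-free convergence bounds for a breakdown-free block conjugate gradient method with a rank tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Ji and Li for the breakdown-free block conjugate gradient (BFBCG) method allows only exactly dependent directions to be removed, and its constant is unspecified. We give a short recurrence that defers the residual directions below a tolerance instead of deleting them. At zero tolerance its iterates are those of BFBCG. For symmetric positive definite systems in exact arithmetic, and a relative tolerance $\theta\in(0,1]$, we prove that every error column after $N$ matrix–vector products has energy norm at most $c\rho^{N/r_0}$. Here $r_0$ is the rank of the initial residual, and $\rho$ is the Chebyshev factor of $\lambda_n/\lambda_{\ell+1}$ for any $\ell$ with $\lambda_{\ell+1}<\lambda_n$. The constant is explicit and proportional to $1/\theta$. It involves no angles with eigenvectors, and it contains only the $r_0$th root of the penalty for the $\ell$ omitted eigenvalues. With an absolute tolerance, the Chebyshev rate per iteration persists down to an explicit multiple of the tolerance. For spectra in a given interval and large dimension, the number of products is then optimal among deterministic solvers, up to an additive term independent of the tolerance.

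**Keywords** Rank deficiency · Block conjugate gradient method · Near-breakdown problem · Multiple right-hand sides · Green function

**Mathematics Subject Classification** 65F10 · 65F50 · 15A42

## 1 Introduction

The Conjugate Gradient (CG) method [11] has a block form, due to O'Leary [16], for systems

$$AX=B$$

with an $n\times n$ Symmetric Positive Definite (SPD) matrix $A$ and $s$ right-hand sides. All columns share one search space, which weakens the influence of the smallest eigenvalues. The method breaks down when the columns of the residual block become dependent.

Ji and Li [13] removed this breakdown with the Breakdown-Free Block Conjugate Gradient (BFBCG) algorithm. Let $M$ be an SPD preconditioner, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $MA$, and let $r_0$ be the rank of the initial residual. Their Theorem 4.1 states that the columns $e_k^{(j)}$ of the error $E_k=A^{-1}B-X_k$ satisfy

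$$\|e_k^{(j)}\|_A^2\le c\left(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\right)^{2k},\qquad \kappa'=\lambda_n/\lambda_{r_0}.\tag{1.1}$$

Two things limit this result. The constant is inherited from [16], and it depends on how well the initial block represents the lowest eigenvectors. Moreover, rank is decided by a tolerance in practice. The theory then no longer applies, and experiments show a loss of speed [21].

In this paper, we treat both limitations together. We modify BFBCG so that a direction below the tolerance is kept aside and can return later. Suppose that each iteration uses the singular directions of the residual whose singular values are at least $\theta$ times the largest one, where $0<\theta\le1$. We prove that, after a total of $N$ products with $A$,

$$\|e_k^{(j)}\|_A\le\frac{729\,\chi\sqrt\kappa}{\theta}\left(\prod_{l=1}^{\ell}\frac{4\chi\lambda_1}{\lambda_l}\right)^{1/r_0}\left(\frac{\sqrt{\lambda_n}-\sqrt{\lambda_{\ell+1}}}{\sqrt{\lambda_n}+\sqrt{\lambda_{\ell+1}}}\right)^{N/r_0}\|A^{1/2}E_0\|_2\tag{1.2}$$

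for every $\ell\ge0$ with $\lambda_{\ell+1}<\lambda_n$. Here $\kappa=\lambda_n/\lambda_1$ and $\chi=\lambda_{\ell+1}\lambda_n/(\lambda_1(\lambda_n-\lambda_{\ell+1}))$.

The exponent $N/r_0$ measures work in full block iterations, and it equals $k$ when the block size stays at $r_0$. For the same work, (1.2) replaces the index $r_0$ in (1.1) by an arbitrary index $\ell+1$. Its constant is explicit, and it holds for all right-hand sides. It also applies to unmodified BFBCG, with $1/\theta$ equal to the worst condition number of the residual blocks, taken over their nonzero singular values. For an absolute tolerance we obtain separate bounds on the total work and on the error at each iteration. All results assume exact arithmetic.

Section 2 shows what goes wrong when BFBCG is given a tolerance. Section 3 presents the modified algorithm, and Section 4 analyzes its convergence. Section 5 contains examples and lower bounds. Section 6 discusses related work, and Section 7 concludes.

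## 2 BFBCG and near rank deficiency

Algorithm 1 recalls the method of [13]. The operation $orth(\cdot)$ returns an orthonormal basis of the range of its argument.

---
**Algorithm 1: BFBCG**

$R_0=B-AX_0$, $\;P_0=orth(MR_0)$
**For** $i=0,1,\dots$
  $Q_i=AP_i$, $\;\alpha_i=(P_i^TQ_i)^{-1}P_i^TR_i$
  $X_{i+1}=X_i+P_i\alpha_i$, $\;R_{i+1}=R_i-Q_i\alpha_i$
  $\beta_i=-(P_i^TQ_i)^{-1}Q_i^TMR_{i+1}$
  $P_{i+1}=orth(MR_{i+1}+P_i\beta_i)$
**End**

---

The search blocks are mutually conjugate, and each residual is orthogonal to all earlier search blocks [13, Theorem 3.2 and Corollary 3.1]. Proposition 2.1 shows that an arbitrarily small tolerance can violate both properties by a fixed amount.

**Proposition 2.1** *Let $0<\tau<1/3$, and let $orth(\cdot)$ keep only the left singular vectors whose singular values exceed $\tau$. There is a problem with $n=4$, $s=2$, $M=I$ and $\|R_0\|_2=1$ for which $\|P_0^TAP_2\|_2$ and $\|P_0^TR_3\|_2$ exceed a positive constant independent of $\tau$.*

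*Proof* Let $A=\mathrm{tridiag}(-1,2,-1)$ and $R_0=[u_1,\frac32\tau u_4]$, where the $u_j$ are coordinate vectors. Then $P_0=[u_1,u_4]$ and $R_1=[\frac12u_2,\frac34\tau u_3]$. The next candidate block has the orthogonal columns $\frac12(u_2+\frac12u_1)$ and $\frac34\tau(u_3+\frac12u_4)$. The second has norm below $\tau$, so $P_1$ spans $p_1=u_2+\frac12u_1$.

It follows that $R_2=[\frac13u_3,\frac34\tau u_3]$ and that $P_2$ spans $p_2=u_3+\frac23p_1$. Finally, $u_4^TAp_2=-1$, and the first column of $R_3$ is $\frac14u_4$. □

The discarded direction $u_3$ comes back through the large column, but the information needed to conjugate it has been lost.

## 3 BFBCG algorithm with deferred directions

Algorithm 2 retains this information. The operation $orth_M(\cdot)$ returns a basis $W$ of the range of its argument with $W^TMW=I$. The basis of the zero space is empty.

---
**Algorithm 2: BFBCG with deferred directions**

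$R_0=B-AX_0$, $\;W_0=orth_M(R_0)$, $\;H_0=MW_0$
**For** $i=0,1,\dots$
  Compute the singular value decomposition of $C_i=W_i^TMR_i$.
  Declare some positive singular values *active*. If there are none, stop.
  Split the left singular vectors into $U_i$ (active) and $U_i'$ (all others).
  $P_i=H_iU_i$, $\;Q_i=AP_i$, $\;\alpha_i=(P_i^TQ_i)^{-1}P_i^TR_i$
  $X_{i+1}=X_i+P_i\alpha_i$, $\;R_{i+1}=R_i-Q_i\alpha_i$
  $W_i^+=orth_M(Q_i-W_iW_i^TMQ_i)$, $\;W_{i+1}=[W_iU_i',\,W_i^+]$
  $\widetilde H=[H_iU_i',\,MW_i^+]$, $\;H_{i+1}=\widetilde H-P_i(P_i^TQ_i)^{-1}Q_i^T\widetilde H$
**End**

---

The algorithm differs from Algorithm 1 in three respects:

- Any rule may choose the active values. The *absolute tolerance* $\tau\ge0$ takes those above $\tau$. The *relative tolerance* $\theta\in(0,1]$ takes those that are at least $\theta\|C_i\|_2$.
- Only the active directions are multiplied by $A$. The block size may decrease and increase again.
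- The deferred directions stay in $H_i$ and are conjugated at every step. Storage remains $O(s)$ vectors.

Replace $A$ by $M^{1/2}AM^{1/2}$, multiply $B,R_i,W_i,W_i^+,Q_i$ by $M^{1/2}$, and multiply $X_i,H_i,P_i$ by $M^{-1/2}$. This gives the same algorithm without a preconditioner, and it preserves the energy norms of errors. We therefore take $M=I$ in all statements and proofs below. For general $M$, singular values of $R_i$ are to be read as those of $M^{1/2}R_i$.

Let $\mathscr S_i$ be the span of the columns of $P_0,\dots,P_{i-1}$. Theorem 3.1 extends the orthogonality theory of [13] to every choice of active values.

**Theorem 3.1** *Algorithm 2 does not break down, and $W_i$ has at most $r_0$ columns. Moreover:*

1. *The columns of $X_i-X_0$ lie in $\mathscr S_i$, and $R_i$ is orthogonal to $\mathscr S_i$.*
2. *$R_i=W_iC_i$, and $\mathscr S_{i+1}$ is the orthogonal sum of $\mathscr S_i$ and the span of the active left singular vectors $W_iU_i$ of $R_i$.*
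3. *$P_i$ is conjugate to $\mathscr S_i$, and the eigenvalues of $P_i^TAP_i$ lie in $[\lambda_1,\lambda_n]$.*

*Proof* We prove statement 1 by induction, together with the following:

(a) $W_i$ has orthonormal columns, which are orthogonal to $\mathscr S_i$;

(b) $\mathrm{range}(R_0)+A\mathscr S_i\subset\mathscr S_i\oplus\mathrm{range}(W_i)$;

(c) the columns of $H_i-W_i$ lie in $\mathscr S_i$, and $H_i$ is conjugate to $\mathscr S_i$.

These are clear for $i=0$. Assume them at step $i$. Statement 1 and (b) give $\mathrm{range}(R_i)\subset\mathrm{range}(W_i)$, and (c) gives $\mathscr S_{i+1}=\mathscr S_i\oplus\mathrm{range}(W_iU_i)$. This is statement 2. By (c), $P_ix$ is the element of least $A$-norm in $W_iU_ix+\mathscr S_i$. Hence, by (a),

$$\lambda_1\|x\|^2\le\lambda_1\|P_ix\|^2\le\|P_ix\|_A^2\le\|W_iU_ix\|_A^2\le\lambda_n\|x\|^2,$$

which gives statement 3.

Since $Q_i\perp\mathscr S_i$, the residual $R_{i+1}$ is orthogonal to $\mathscr S_i$. It is orthogonal to $P_i$ by the choice of $\alpha_i$, so statement 1 holds at step $i+1$.

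The block $W_i^+$ is orthogonal to both $\mathscr S_i$ and $W_i$, which gives (a) at step $i+1$. The space $\mathscr S_i\oplus\mathrm{range}(W_i)\oplus\mathrm{range}(W_i^+)$ equals $\mathscr S_{i+1}\oplus\mathrm{range}(W_{i+1})$ and contains the columns of $Q_i$, which gives (b). By (b) at step $i$, $W_i^+$ is orthogonal to $A\mathscr S_i$. Thus $\widetilde H$ is conjugate to $\mathscr S_i$, and the last update gives (c). Finally, $W_i^+$ has no more columns than $U_i$, so the width of $W_i$ never increases. □

For $\tau=0$ we get $\mathscr S_{i+1}=\mathscr S_i+\mathrm{range}(R_i)$, so Algorithms 1 and 2 have the same iterates.

## 4 Convergence analysis

We first bound the number of search directions and then deduce convergence rates.

Write $\sigma_j(\cdot)$ for the $j$th largest singular value, and put $\xi_j^{(i)}=\sigma_j(A^{1/2}E_i)$. Every column of $E_i$ has $A$-norm at most $\xi_1^{(i)}$. By Theorem 3.1,

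$$\|E_ix\|_A=\min_{d\in\mathscr S_i}\|E_0x-d\|_A\qquad(x\in\mathbb R^s),\tag{4.1}$$

so $\xi_j^{(i)}$ is nonincreasing in $i$.

Let $J\subset(0,\infty)$ be a finite union of nondegenerate compact intervals, with equilibrium measure $\omega$. Its Green function

$$g(z)=\int\log|z-x|\,d\omega(x)-\log\mathrm{cap}(J)$$

is nonnegative and vanishes exactly on $J$ [17]. The density of $\omega$ has only inverse square root singularities. Hence there is an $L>0$ with

$$\omega(S)\le\sqrt{|S|/L}\quad\text{for all Borel sets }S,\tag{4.2}$$

where $|S|$ is Lebesgue measure. Define

$$\gamma=g(0),\qquad\rho=\mathrm e^{-\gamma},\qquad\Gamma=\sum_{l=1}^ng(1/\lambda_l),\qquad\chi=\max\{1,1/(\lambda_1L)\}.$$

By the *interval case* we mean $J=[1/b,1/a]$ with $0<a<b$ and $b\ge\lambda_n$. Then we take $L=1/a-1/b$. This satisfies (4.2), because the arcsine measure of a set of length $y\le L$ is at most $\frac4\pi\arcsin\sqrt{y/(2L)}\le\sqrt{y/L}$. In this case $g(x)=\operatorname{arccosh}(|2x-1/a-1/b|/L)$ for real $x\notin J$. Since $\operatorname{arccosh}t\le\log2t$,

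$$\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \mathrm e^\Gamma\le\prod_{\lambda_l<a}\frac4{\lambda_lL}.\tag{4.3}$$

### 4.1 Number of search directions

Three lemmas prepare Theorem 4.1. The first bounds how far a nonsymmetric perturbation can move eigenvalues, measured by $g$. Put $\phi(x)=2\log(1+2\pi\mathrm e\sqrt x)$.

**Lemma 4.1** *Let $K$ be real symmetric and let $D$ be a real matrix of the same size. With eigenvalues $\mu_l(\cdot)$ counted by algebraic multiplicity,*

$$\sum_lg(\mu_l(K-D))\le\sum_lg(\mu_l(K))+\sum_j\phi(\sigma_j(D)/L).$$

*Proof* Let $D=\Phi\Sigma\Psi^T$ be a compact singular value decomposition. Put

$$c=4\pi^2/L,\qquad T=\Sigma^{1/2}(I+c\Sigma)^{-1/2},\qquad F(x)=T\Psi^T(xI-K)^{-1}\Phi T.$$

The difference of the two eigenvalue sums is the $\omega$-integral of the logarithm of

$$\left|\frac{\det(xI-K+D)}{\det(xI-K)}\right|=\det(I+c\Sigma)\,\bigl|\det\bigl((I+c\Sigma)^{-1}+F(x)\bigr)\bigr|\le\det(I+c\Sigma)\prod_j\bigl(1+\sigma_j(F(x))\bigr).$$

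Let $Z=[\Phi T,\Psi T]$. Then $F(x)$ is a submatrix of the symmetric matrix $Z^T(xI-K)^{-1}Z$. For $t>0$, let $n_+(t,x)$ and $n_-(t,x)$ count the eigenvalues of the latter matrix above $t$ and below $-t$. At most $n_++n_-$ singular values of $F(x)$ exceed $t$.

Computing the inertia of $\begin{pmatrix}xI-K&Z\\Z^T&tI\end{pmatrix}$ from its two Schur complements gives

$$n_+(t,x)=\#\{l:\mu_l(K+ZZ^T/t)>x\}-\#\{l:\mu_l(K)>x\}.$$

Add the terms $zz^T/t$ to $K$ one column $z$ of $Z$ at a time. By interlacing, each term increases the counting function by the indicator of a set. By the trace, this set has length $\|z\|^2/t$. Therefore (4.2) yields $\int n_+\,d\omega\le2\operatorname{trace}(T)/\sqrt{tL}$. The same bound holds for $n_-$, on reversing the signs of $K$ and $x$. Consequently,

$$\int\sum_j\log\bigl(1+\sigma_j(F(x))\bigr)\,d\omega(x)\le\int_0^\infty\frac{4\operatorname{trace}(T)}{\sqrt{tL}}\,\frac{dt}{1+t}=\frac{4\pi\operatorname{trace}(T)}{\sqrt L}.$$

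With $y_j=\sqrt{c\,\sigma_j(D)}$, the difference of the eigenvalue sums is thus at most

$$\sum_j\left(\log(1+y_j^2)+\frac{2y_j}{\sqrt{1+y_j^2}}\right).$$

Since $\mathrm e^w\le1+(\mathrm e-1)w$ on $[0,1]$, each term is at most $2\log(1+\mathrm ey_j)=\phi(\sigma_j(D)/L)$. □

Fix $\varepsilon>0$ and $0\le i<k$. List the active singular values of size at least $\varepsilon$ in iterations $i,\dots,k-1$ as $\nu_1,\dots,\nu_N$. Let them belong to iterations $t_1\le\dots\le t_N$, with unit singular vectors

$$R_{t_l}v_l=\nu_ly_l,\qquad R_{t_l}^Ty_l=\nu_lv_l.$$

Put $Y=[y_1,\dots,y_N]$ and $V=[v_1/\nu_1,\dots,v_N/\nu_N]$. By Theorem 3.1, $Y$ has orthonormal columns.

**Lemma 4.2** *The matrix $Y^TA^{-1}Y-Y^TE_iV$ is nilpotent. If $i=0$ and every active value is listed, then zero is an eigenvalue of $A^{-1}-E_0VY^T$ of algebraic multiplicity at least $N$.*

*Proof* Since $A^{-1}R_t=E_t$,

$$A^{-1}y_l-E_iv_l/\nu_l=(E_{t_l}-E_i)v_l/\nu_l\in\mathscr S_{t_l}.$$

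This vector is orthogonal to $y_{l'}$ for all $l'\ge l$, so the first matrix is strictly upper triangular. In the second case, $\mathscr S_{t_l}\subset\mathrm{span}\{y_1,\dots,y_{l-1}\}$. Thus $\mathrm{range}(Y)$ is invariant under $A^{-1}-E_0VY^T$, and the restriction is nilpotent. □

The next bound does not depend on the number of iterations.

**Lemma 4.3** *With $z_j=\sqrt{\lambda_1}\,\xi_j^{(i)}/\varepsilon$,*

$$\|V\|_F^2\le\frac{4\kappa}{\varepsilon^2}\sum_j\min\{1,z_j^2\}.$$

*Proof* Put $\delta=\varepsilon^2/\lambda_1$ and $G_t=E_t^TAE_t+\delta I$. Let $\Pi$ be the orthogonal projector onto the vectors $y_l$ with $t_l=t$. The correction $\lambda_n^{-1}\Pi R_tx$ lies in $\mathscr S_{t+1}$, and it lowers $\|E_tx\|_A^2$ by at least $\lambda_n^{-1}\|\Pi R_tx\|^2$. By (4.1),

$$G_t-G_{t+1}\succeq\lambda_n^{-1}\sum_{t_l=t}\nu_l^2v_lv_l^T.$$

Next, $v_l^TG_tv_l\le\nu_l^2/\lambda_1+\delta\le2\nu_l^2/\lambda_1$ for $t_l=t$. Hence

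$$\|G_t^{-1}v_l\|\ge v_l^TG_t^{-1}v_l\ge\frac1{v_l^TG_tv_l}\ge\frac{\lambda_1}{2\nu_l^2}.$$

Using $G_{t+1}^{-1}-G_t^{-1}\succeq G_t^{-1}(G_t-G_{t+1})G_t^{-1}$, we obtain

$$\operatorname{trace}(G_{t+1}^{-1})-\operatorname{trace}(G_t^{-1})\ge\frac{\lambda_1^2}{4\lambda_n}\sum_{t_l=t}\nu_l^{-2}.$$

Sum over $t=i,\dots,k-1$. The right side becomes $\lambda_1^2\|V\|_F^2/(4\lambda_n)$. The left side is at most $s/\delta-\operatorname{trace}(G_i^{-1})=\delta^{-1}\sum_jz_j^2/(1+z_j^2)$. □

**Theorem 4.1** *Run Algorithm 2 with any choice of active values. In the interval case, the number $N$ of active singular values of size at least $\varepsilon>0$ in iterations $i,\dots,k-1$ satisfies*

$$\gamma N\le\Gamma+2\sum_{j=1}^s\log\left(1+26\sqrt{\frac{\chi\sqrt{\lambda_n}\,\xi_j^{(i)}}{\varepsilon}}\right).\tag{4.4}$$

*The same holds for a general set $J$, provided that $i=0$ and all active values in these iterations are at least $\varepsilon$.*

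*Proof* In the interval case, take $K=Y^TA^{-1}Y$ and $D=Y^TE_iV$. By Cauchy interlacing, the $l$th largest eigenvalue of $K$ lies in $[1/\lambda_n,1/\lambda_l]$. Since $g$ is nondecreasing on $[1/b,\infty)$, we have $\sum_lg(\mu_l(K))\le\Gamma$. For general $J$, take $K=A^{-1}$ and $D=E_0VY^T$. In both cases, Lemmas 4.1 and 4.2 and $g\ge0$ give

$$\gamma N\le\Gamma+\sum_j\phi(\sigma_j(E_iV)/L).$$

The function $t\mapsto\phi(\mathrm e^t)$ is increasing and convex. By Horn's inequality for the singular values of a product [12, Sect. 3.3], we may therefore replace $\sigma_j(E_iV)$ in the sum by $\sigma_j(E_i)\sigma_j(V)$.

Put $x_j=\chi\sqrt{\lambda_n}\,\xi_j^{(i)}/\varepsilon$ and $w_j=\varepsilon\sigma_j(V)/\sqrt\kappa$. Since $\sigma_j(E_i)\le\xi_j^{(i)}/\sqrt{\lambda_1}$, we have $\sigma_j(E_i)\sigma_j(V)/L\le x_jw_j$. Also,

$$\phi(xw)\le\phi(x)+\log\max\{1,w\}\le\phi(x)+\frac{w^2}{2\mathrm e}.$$

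Lemma 4.3 and $z_j\le x_j$ give $\sum_jw_j^2\le4\sum_j\min\{1,\sqrt{x_j}\}$. Hence

$$\gamma N\le\Gamma+2\sum_j\log\left((1+2\pi\mathrm e\sqrt{x_j})\,\mathrm e^{\min\{1,\sqrt{x_j}\}/\mathrm e}\right).$$

For $y\ge0$ we have $\mathrm e^{\min\{1,y\}/\mathrm e}\le1+0.45\min\{1,y\}$. The argument of the logarithm is therefore at most $1+0.45\sqrt{x_j}+1.45\cdot2\pi\mathrm e\sqrt{x_j}\le1+26\sqrt{x_j}$. □

**Corollary 4.1** *With an absolute tolerance $\tau>0$, Algorithm 2 stops with $\|R_k\|_2\le\tau$. For every set $J$ as above, its number $N$ of products with $A$, apart from forming $R_0$, satisfies (4.4) with $i=0$ and $\varepsilon=\tau$.*

The term $\Gamma$ occurs once, however many right-hand sides there are. The contribution of $\xi_j^{(0)}$ tends to zero with $\xi_j^{(0)}$, so the bound benefits from near rank deficiency as well as from exact rank deficiency. For Algorithm 1, the interval case of Theorem 4.1 bounds the sum of the numerical ranks of all residual blocks, at every level $\varepsilon$.

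### 4.2 Convergence rate

The main result follows by choosing $\varepsilon$ in terms of the final error.

**Theorem 4.2** *Let $0\le i<k$ and $0<\theta\le1$. Suppose that in each iteration $t=i,\dots,k-1$ of Algorithm 2, every active singular value is at least $\theta\|R_t\|_2$. Let $N$ be the number of products with $A$ in these iterations, and let $r=\operatorname{rank}(R_i)$. In the interval case, every error column satisfies*

$$\|e_k^{(j)}\|_A\le\xi_1^{(k)}\le\frac{729\,\chi\sqrt\kappa}{\theta}\;\mathrm e^{\Gamma/r}\,\rho^{N/r}\,\xi_1^{(i)}.\tag{4.5}$$

*For $i=0$, this holds for every set $J$ as above.*

*Proof* Assume $\xi_1^{(k)}>0$, and put $\varepsilon=\theta\sqrt{\lambda_1}\,\xi_1^{(k)}$. For $t<k$ we have $\|R_t\|_2\ge\sqrt{\lambda_1}\,\xi_1^{(t)}\ge\sqrt{\lambda_1}\,\xi_1^{(k)}$. Thus all $N$ active values are at least $\varepsilon$.

Put $x=\chi\sqrt\kappa\,\xi_1^{(i)}/(\theta\xi_1^{(k)})\ge1$. The sum in (4.4) has $r$ nonzero terms, so

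$$\gamma N\le\Gamma+2r\log(1+26\sqrt x)\le\Gamma+r\log(729x).$$

Solving for $\xi_1^{(k)}$ gives (4.5). □

Taking $i=0$, $a=\lambda_{\ell+1}$ and $b=\lambda_n$, and using (4.3), gives (1.2). For $\ell=pr_0$ we have $\mathrm e^{\Gamma/r_0}\le(4\chi)^p$. Each further factor $4\chi$ in the constant thus pays for $r_0$ more eigenvalues. Taking $i>0$ gives a bound after a loss of rank during the iteration, with the current rank in place of $r_0$.

Theorem 4.2 counts products, and deferral may spread these over more iterations. The next theorem bounds the error per iteration for an absolute tolerance.

**Theorem 4.3** *Run Algorithm 2 with an absolute tolerance $\tau\ge0$. In the interval case, every iterate $X_k$ with $k\ge1$ satisfies, for $1\le m\le s$,*

$$\xi_m^{(k)}\le\max\left\{1800\,\chi\,\mathrm e^{\Gamma/m}\rho^k\,\xi_1^{(0)},\ \ 2\sqrt m\,(1+k\sinh\gamma)\frac{\tau}{\sqrt{\lambda_1}}\right\}.$$

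*Proof* Put $\varepsilon=\sqrt{\lambda_1}\,\xi_m^{(k)}$, and assume $\varepsilon>2\sqrt m(1+k\sinh\gamma)\tau$. Let $\Omega$ consist of the first $m$ right singular vectors of $A^{1/2}E_k$. By (4.1),

$$\|y\|\ge\varepsilon\|x\|\qquad\text{whenever }y\in R_0\Omega x+A\mathscr S_k.\tag{4.6}$$

For $t<k$, write $R_t\Omega=\widehat R_t+F_t$, where $\widehat R_t$ is the projection onto the active left singular vectors of $R_t$. Then $\|F_t\|_2\le\tau$, so $\widehat R_t$ has rank $m$ by (4.6). Choose $V_t\in\mathbb R^{m\times m}$ so that $\widehat R_tV_t$ has orthonormal columns, and put

$$V=[V_0,\dots,V_{k-1}],\qquad Y=[R_0\Omega V_0,\dots,R_{k-1}\Omega V_{k-1}].$$

By Theorem 3.1, $Y=\widehat Y+F$, where $\widehat Y$ has orthonormal columns and $\|F\|_2\le\tau\|V\|_F\le\tau\sqrt m\,\|V\|_2$.

For every vector $c$ we have $Yc\in R_0\Omega Vc+A\mathscr S_k$. Hence (4.6) gives $\varepsilon\|V\|_2\le\|Y\|_2\le1+\tau\sqrt m\,\|V\|_2$. It follows that

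$$\|V\|_2\le\frac2\varepsilon,\qquad\|F\|_2\le\delta:=\frac{\tau\sqrt m}{\varepsilon-\tau\sqrt m}<\frac1{1+2k\sinh\gamma}.$$

Put $K=(1+\delta)^{-2}Y^TA^{-1}Y$ and $D=(1+\delta)^{-2}Y^TE_0\Omega V$. As in Lemma 4.2, $K-D$ is strictly block upper triangular. The singular values of $Y$ lie in $[1-\delta,1+\delta]$. Hence the $l$th largest eigenvalue of $K$ lies in $[1/b',1/\lambda_l]$, where $b'=b(1+\delta)^2/(1-\delta)^2$. Moreover, $D$ has rank at most $m$, and $\|D\|_2/L\le2x$ with $x=\chi\xi_1^{(0)}/\xi_m^{(k)}\ge1$.

Apply Lemma 4.1 on $[1/b',1/a]$. This interval contains $J$, so its length is at least $L$ and its Green function $g'$ is at most $g$. We get

$$km\,g'(0)\le\Gamma+m\phi(2x)\le\Gamma+m\log(633x).$$

With $h=\sqrt{a/b}$, we have $\gamma=2\operatorname{artanh}h$ and $g'(0)=2\operatorname{artanh}(h(1-\delta)/(1+\delta))$. The mean value theorem gives

$$\gamma-g'(0)\le\frac{4\delta h}{1-h^2}=2\delta\sinh\gamma\le\frac1k.$$

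Thus $\gamma k\le1+\Gamma/m+\log(633x)$, and $633\,\mathrm e<1800$. □

For $m=1$ and $a=\lambda_{r_0}<b=\lambda_n$, this gives the rate in (1.1), with an explicit constant, for every absolute tolerance and down to the stated level. For larger $m$, the error outside $m-1$ singular directions obeys a bound that contains only $\mathrm e^{\Gamma/m}$.

The case $m=1$, $\tau=0$ is essentially the classical CG bound with outlying eigenvalues [2, 7]. For favorable right-hand sides, the angle-dependent constant in (1.1) can be smaller than $\mathrm e^\Gamma$. We do not claim that this smaller constant survives a positive tolerance.

## 5 Examples and lower bounds

We first evaluate the work bound on a model spectrum. We then show that the coefficients of its two main terms cannot be reduced.

### 5.1 Equally spaced eigenvalues

Let $\lambda_l=l$ and $0<\tau\le\xi_1^{(0)}$, and put

$$a=\left\lceil r_0\log\bigl(729\,n^{3/2}\xi_1^{(0)}/\tau\bigr)\right\rceil.$$

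Suppose $a\le n/2$, and take $b=n$. Then $L\ge1/(2a)$, $\chi\le n$ and $\gamma\ge2\sqrt{a/n}$. By (4.3), $\Gamma\le\sum_{l<a}\log(8a/l)\le3.1a$. Corollary 4.1 gives

$$N\le2.1\sqrt{an}$$

for all right-hand sides. If $a>n/2$, the same bound follows from $N\le n$. In comparison, the rate in (1.1) corresponds to about $\frac12\sqrt{nr_0}\log(\sqrt c/\tau)$ products. The logarithm now appears under the square root.

### 5.2 Comparison with BFBCG

Proposition 5.1 gives problems on which Algorithm 2 pays $\Gamma$ once, while Algorithm 1 pays it for every column.

**Proposition 5.1** *Fix $r\ge1$ and $0<\lambda_1<\dots<\lambda_\ell<a<b$ with $\ell\ge1$. For every sufficiently small $\tau>0$, there is a problem with $X_0=0$ and $r$ orthonormal right-hand sides, whose spectrum consists of the simple eigenvalues $\lambda_1,\dots,\lambda_\ell$ and points of $[a,b]$, with the following properties. To reach $\|R_k\|_2\le\tau$, Algorithm 2 with absolute tolerance $\tau$ needs*

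$$\gamma N\ge r\log(1/\tau)+\Gamma-\log2,$$

*and Algorithm 1 needs*

$$\gamma N\ge r\log(1/\tau)+r(\Gamma-\log2).$$

*Proof* Define $\psi$ on the closed unit disk by

$$1/\psi(\zeta)=\tfrac12(1/a+1/b)+\tfrac L4(\zeta+1/\zeta).$$

It maps the unit circle onto $[a,b]$, vanishes at $0$, and has one simple pole in the disk, at $-\rho$. Also, $\psi(\zeta_l)=\lambda_l$ for $\zeta_l=\mathrm e^{-g(1/\lambda_l)}$. Let $\mu$ be the image under $\psi$ of the uniform probability measure on the circle.

For a polynomial $p$ of degree at most $k$ with $p(0)=1$, the function

$$f(\zeta)=p(\psi(\zeta))\left(\frac{\zeta+\rho}{1+\rho\zeta}\right)^k$$

is analytic on the closed disk, and $f(0)=\rho^k$. Cauchy's formula gives $\rho^k\le\|p\|_{L^2(\mu)}$. The residue theorem for $\zeta^{-1}f(\zeta)\prod_l(1-\zeta_l\zeta)/(\zeta-\zeta_l)$ gives

$$\rho^k\mathrm e^\Gamma\le\|p\|_{L^2(\mu)}+Ch^k\max_l|p(\lambda_l)|,$$

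where $C$ and $h<1$ do not depend on $k$ or $p$.

Let $k$ be the largest integer with $\frac12\rho^k\mathrm e^\Gamma>\tau$, and let $\mu'$ be the Gauss rule for $\mu$ with $2k$ nodes. Choose diagonal systems $(A_1,b_1)$ and $(A_2,b_2)$ with spectral measures $\frac12\mu'+\frac1{2\ell}\sum_l\delta_{\lambda_l}$ and $\mu'$.

For small $\tau$, the second inequality gives $\|p(A_1)b_1\|\ge\frac12\rho^k\mathrm e^\Gamma>\tau$ for all $p$ as above. So CG on the first system needs at least $k+1\ge(\log(1/\tau)+\Gamma-\log2)/\gamma$ steps. On the second system, the CG residual at step $t<2k$ has norm at least $\rho^t$. For small $\tau$, CG therefore needs at least $\log(1/\tau)/\gamma$ steps there, and it does not terminate within $k$ steps.

Take the direct sum of the first system and $r-1$ copies of the second, with one right-hand side for each summand. The residual columns have disjoint supports, so both algorithms reduce to $r$ independent CG runs. Algorithm 2 stops each run separately. Algorithm 1 continues all $r$ runs for at least $k+1$ iterations. □

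If the $\ell$ outliers lie in $[a/4,a/2]$, then $\Gamma$ grows linearly in $\ell$ while $\kappa$ and $\chi$ stay bounded. Hence the coefficient of $\Gamma$ in (4.4) is sharp. For $r\ge2$, the same problems show that Algorithm 1 does not satisfy (4.5) with the factor $1/\theta$ omitted.

### 5.3 Comparison with arbitrary deterministic solvers

Let the spectrum lie in $[a,b]$, let $X_0=0$, and put $\beta_j=\sigma_j(B)$. Then $\Gamma=0$, $\chi\le b/(b-a)$ and $\xi_j^{(0)}\le\beta_j/\sqrt a$. Corollary 4.1 gives

$$\gamma N\le\sum_{\beta_j>\tau}\log\frac{\beta_j}\tau+r_0\log\left(\frac{729\,b}{b-a}\sqrt{\frac ba}\right).\tag{5.1}$$

No deterministic solver can improve the sum.

**Theorem 5.1** *Let exactly $m\ge1$ singular values of $B\in\mathbb R^{n\times s}$ exceed $\tau>0$. Suppose that a deterministic algorithm accesses $A$ only through at most $N$ matrix–vector products, and returns $X$ with $\|B-AX\|_2\le\tau$ for every symmetric $A$ with spectrum in $[a,b]$. If $n\ge2N+3s$, then*

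$$\gamma N\ge\sum_{j=1}^m\log\frac{\beta_j}\tau-m\left(\gamma+\log\frac ba\right).$$

*Proof* Let $\Omega$ consist of the first $m$ right singular vectors of $B$. Append the columns of $X\Omega$ to the queries. By linearity, we may assume that the queries $q_1,\dots,q_{N'}$ are orthonormal, with $N'\le N+m$.

Put $\alpha=(\sqrt a+\sqrt b)^2/4$. On query $q_l$, choose a unit vector $w_l$ orthogonal to $\mathrm{range}(B)$, to $q_1,\dots,q_l$, and to $w_1,\dots,w_{l-1}$. The assumption on $n$ makes this possible. Answer with

$$\alpha\Bigl((1+\rho^2)q_l-\rho w_l-\rho\sum_{j<l}(w_j^Tq_l)q_j\Bigr).$$

These answers agree with $A=\alpha T^TT$, where $T=I-\rho\sum_lw_lq_l^T$. The spectrum of $A$ lies in $[\alpha(1-\rho)^2,\alpha(1+\rho)^2]=[a,b]$. Since $T^TB=B$, we have $A^{-1}B=\alpha^{-1}T^{-1}B$.

Define

$$\Theta_0=B\Omega,\qquad\Theta_l=\Theta_{l-1}-Tq_lq_l^T\Theta_{l-1}=(I-q_lq_l^T+\rho w_lq_l^T)\Theta_{l-1}.$$

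By induction, $\Theta_l$ is orthogonal to $q_1,\dots,q_l$, so $T\Theta_{N'}=\Theta_{N'}$. Therefore $\Theta_{N'}$ is the component of $T^{-1}B\Omega$ orthogonal to all queries. As $X\Omega$ lies in the span of the queries,

$$\|\Theta_{N'}\|_2\le\alpha\|(A^{-1}B-X)\Omega\|_2\le\tau b/a.$$

On the other hand, $w_l$ is orthogonal to $q_l$ and to $\Theta_{l-1}$. Hence

$$\Theta_l^T\Theta_l=\Theta_{l-1}^T\bigl(I-(1-\rho^2)q_lq_l^T\bigr)\Theta_{l-1},$$

and each step multiplies the determinant of this Gram matrix by at least $\rho^2$. It follows that $(\tau b/a)^m\ge\rho^{N+m}\prod_{j\le m}\beta_j$. Taking logarithms completes the proof. □

The gap between (5.1) and Theorem 5.1 is at most $r_0$ times a function of $b/a$. It does not depend on $\tau$ or on the singular values of $B$.

## 6 Relation to other work

### 6.1 Convergence with multiple right-hand sides

The bound (1.1) adapts O'Leary's estimate [16] to a rank-deficient initial residual. Schaerer, Szyld and Torres [20] give a posteriori superlinear bounds for block CG, in terms of Ritz values or subspace angles. Chen, Huber, Lin and Zaid [4] obtain probabilistic bounds in which a Gaussian block removes the effect of large eigenvalues, including more of them than the block size. These analyses use the complete block Krylov space. Our bounds are deterministic, and they hold on the smaller spaces produced by a tolerance.

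### 6.2 Addressing the near-breakdown problem

The idea of selecting directions by a singular value decomposition of the residual, and keeping the others for later use, is due to Robbé and Sadkane [18] for block GMRES. It was developed in [1], and Giraud and Xiang [9] consider partial convergence management for symmetric systems.

Algorithm 2 combines this idea with Dubrulle's orthonormal residual basis [8] and a recurrence in the style of Ruhe's band Lanczos method [19]. Other ways to reduce the block size in CG appear in [3, 15]. Tichý, Meurant and Šimonová [21] observe that truncation slows BFBCG, and they raise the question of how removing vectors affects convergence in finite precision. Our results concern the effect of truncation in exact arithmetic only. We know of no earlier a priori bound of the form (4.4) or (4.5) for a block method with a rank tolerance.

### 6.3 Origin of the techniques

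Green functions are a standard tool in Krylov convergence theory [7]. Lemma 4.1 combines the perturbation determinant method for nonselfadjoint eigenvalue bounds [5] with the classical Birman–Schwinger counting argument. The treatment of deferred components as a small perturbation in Theorem 4.3 is in the spirit of Golub and Ye [10].

Theorem 5.1 is a block version of the resisting oracle of Nemirovsky and Yudin [14]. For one right-hand side, lower bounds against randomized solvers are proved in [6]. The step that connects these tools to block CG is Lemma 4.2, which turns each search direction into a zero eigenvalue of a low-rank perturbation of $A^{-1}$ or of its compression.

## 7 Conclusions

Deferring small residual directions preserves the orthogonality and the short recurrence of BFBCG under every rank decision. For SPD systems in exact arithmetic, a relative tolerance then yields an explicit error bound in terms of work. The bound holds for all right-hand sides, and the cost of the small eigenvalues is shared among the columns.

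An absolute tolerance retains the Chebyshev rate per iteration down to the level in Theorem 4.3. For spectra in a given interval and large dimension, its work is optimal among deterministic solvers up to an additive term. The behavior of Algorithm 2 under rounding errors, including the rank decision inside $orth_M(\cdot)$, remains to be analyzed.

## References

1. Agullo, E., Giraud, L., Jing, Y.F.: Block GMRES method with inexact breakdowns and deflated restarting. SIAM J. Matrix Anal. Appl. **35**, 1625–1651 (2014)
2. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
3. Birk, S., Frommer, A.: A deflated conjugate gradient method for multiple right hand sides and multiple shifts. Numer. Algorithms **67**, 507–529 (2014)
4. Chen, T., Huber, C., Lin, E., Zaid, H.: Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717 (2025)
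5. Demuth, M., Hansmann, M., Katriel, G.: On the discrete spectrum of non-selfadjoint operators. J. Funct. Anal. **257**, 2742–2759 (2009)
6. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
7. Driscoll, T.A., Toh, K.C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. **40**, 547–578 (1998)
8. Dubrulle, A.A.: Retooling the method of block conjugate gradients. Electron. Trans. Numer. Anal. **12**, 216–233 (2001)
9. Giraud, L., Xiang, Y.: A note on the partial convergence management for the solution of symmetric linear systems with multiple right-hand sides. Research Report RR-9574, Inria (2025)
10. Golub, G.H., Ye, Q.: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. **21**, 1305–1320 (1999)
11. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
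12. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press, Cambridge (1991)
13. Ji, H., Li, Y.: A breakdown-free block conjugate gradient method. BIT Numer. Math. **57**, 379–403 (2017)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Nikishin, A.A., Yeremin, A.Y.: Variable block CG algorithms for solving large sparse symmetric positive definite linear systems on parallel computers, I: General iterative scheme. SIAM J. Matrix Anal. Appl. **16**, 1135–1153 (1995)
16. O'Leary, D.P.: The block conjugate gradient algorithm and related methods. Linear Algebra Appl. **29**, 293–322 (1980)
17. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
18. Robbé, M., Sadkane, M.: Exact and inexact breakdowns in the block GMRES method. Linear Algebra Appl. **419**, 265–285 (2006)
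19. Ruhe, A.: Implementation aspects of band Lanczos algorithms for computation of eigenvalues of large sparse symmetric matrices. Math. Comp. **33**, 680–687 (1979)
20. Schaerer, C.E., Szyld, D.B., Torres, P.J.: A posteriori superlinear convergence bounds for block conjugate gradient. Electron. Trans. Numer. Anal. **58**, 115–135 (2023)
21. Tichý, P., Meurant, G., Šimonová, D.: Block CG algorithms revisited. arXiv:2502.16998 (2025)
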